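# A Short Proof of Strong Duality for $Q$-Efficient Solutions under a Tangent Cone Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Anh's strong duality theorem for $Q$-efficient solutions of set-valued problems whose constraint cone may have empty interior. The theorem assumes close convexlikeness, a tangent cone condition, a Slater-type condition and, for nonopen $Q$, a closedness condition. We make explicit two assumptions that the original proof uses tacitly: the cone in the convexity hypothesis lies in $\operatorname{cl}Q$, and the objective has a value at the Slater point. Examples show that neither can be omitted. The hypotheses force $Q$ to be open, and the multipliers then come from one separation of an open convex set. No calculus of tangent cones or quasi-relative interiors is needed.

**Keywords** Set-valued optimization · Strong duality · $Q$-efficient solution · Nonsolid cone · Separation

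**Mathematics Subject Classification** 49N15 · 54C60 · 90C46

## 1 Introduction

When the ordering cones have interior points, Lagrange multipliers for a convex set-valued problem are obtained by separating its image from an open cone, see Corley [1] and Schrage [2, Lemma 4.1]. Many natural cones, such as the positive cone of $l^2$, have no interior. A common substitute is the quasi-relative interior of Borwein and Lewis [3].

In that setting, the Slater condition has to be supplemented. For scalar problems, Daniele, Giuffrè, Idone and Maugeri [4] used a condition on the directions tangent to the image of the infeasible points, known as Assumption S. In [5, Theorem 10], one assumes instead that the origin is not in the quasi-relative interior of an image set. Some statements in this area have turned out to contain superfluous or contradictory hypotheses, see [6,7].

Efficiency with respect to a general cone $Q$ unifies several solution concepts, see Ha [8]. The main result of Anh [9, Theorem 3.2] is a strong duality theorem for this notion, under a condition resembling Assumption S. Its proof, the only one we know, separates a point from a contingent cone of the whole image and treats open and nonopen $Q$ by different arguments.

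We simplify that proof in three ways. First, the nonopen case cannot occur, which removes both distinctions between open and nonopen $Q$, as well as one hypothesis. Second, the tangent cone condition directly supplies an open convex set missing the image, so the elementary argument for solid cones applies. Third, the signs of the multipliers and the Lagrangian inequality follow together from one inclusion.

Read literally, [9, Theorem 3.2] is false. It does not relate $Q$ to the cone $C$ in its convexity hypothesis, and it allows the objective to be empty at the Slater point. We assume $C\subseteq\operatorname{cl}Q$, which holds for every choice of $Q$ made in [9], and we take the Slater point in the domain of the objective. For open $Q$, this covers every pair $(C,Q)$ for which the statement is true (Example 3.5).

Section 2 fixes the notation. Section 3 contains the proof, followed by examples on its hypotheses. In Sect. 4, we deduce a Kuhn–Tucker condition.

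## 2 Preliminaries

Throughout, $X,Y,Z$ are real normed spaces, and products carry the maximum norm. A cone is a nonempty set stable under multiplication by positive scalars; it need not contain $0$. For a cone $Q\subseteq Y$, put

$$Q^*:=\{c^*\in Y^*\mid \langle c^*,q\rangle\ge0\ \ \forall q\in Q\},\qquad Q^\#:=\{c^*\in Q^*\mid \langle c^*,q\rangle>0\ \ \forall q\in Q\setminus\{0\}\}.$$

For $F:X\to2^Y$, $G:X\to2^Z$ and $B\subseteq X$, we write $F(B):=\bigcup_{x\in B}F(x)$ and $(F,G)(B):=\bigcup_{x\in B}F(x)\times G(x)$.

**Definition 2.1**

(i) A point of a convex set $D\subseteq Z$ is a *support point* if some nonzero element of $Z^*$ attains its minimum over $D$ there. The remaining points of $D$ form the set $N(D)$.

(ii) For a subset $M$ of a normed space, the *contingent cone* $T_M(a)$ consists of all $u$ for which there are $t_n\to0^+$ and $u_n\to u$ with $a+t_nu_n\in M$.

The only result we quote is the basic separation theorem.

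**Proposition 2.2** ([10, Theorem 3.4(a)]) *If $W$ and $K$ are disjoint nonempty convex subsets of a real normed space and $W$ is open, then $\sup_W\ell\le\inf_K\ell$ for some nonzero continuous linear functional $\ell$.*

## 3 Duality

Let $C\subseteq Y$ and $D\subseteq Z$ be closed convex cones, and let $Q\subsetneq Y$ be a convex cone. Given $S\subseteq X$, $F:X\to2^Y$ and $G:X\to2^Z$, the primal problem is

$$\text{(P)}\qquad\text{minimize }F(x)\quad\text{over }x\in A:=\{x\in S\mid G(x)\cap-D\ne\emptyset\}.$$

A pair $(x_0,y_0)$ with $x_0\in A$ and $y_0\in F(x_0)$ is *feasible*. It is *$Q$-efficient* if, in addition, $(F(A)-y_0)\cap-Q=\emptyset$.

Let $H$ be the set of all $(c^*,d^*,y)\in(Q^*\setminus\{0\})\times D^*\times Y$ such that

$$\langle c^*,y\rangle\le\langle c^*,v\rangle+\langle d^*,w\rangle\qquad\text{for all }(v,w)\in(F,G)(S).\tag{3.1}$$

The dual problem of [9] is

$$\text{(D)}\qquad\text{maximize }y\quad\text{over }(c^*,d^*,y)\in H.$$

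A triple $(c^*,d^*,y_0)\in H$ is *$Q$-efficient* if no triple in $H$ has its last component in $y_0+Q$.

We begin with the usual weak duality argument, cf. [9, Theorems 3.1 and 3.4].

**Theorem 3.1** (Weak duality) *If $v\in F(A)$ and $(c^*,d^*,y)\in H$, then $\langle c^*,y-v\rangle\le0$. If moreover $Q$ is open, then $y-v\notin Q$.*

*Proof* Choose $w\in-D$ with $(v,w)\in(F,G)(A)$. By (3.1), $\langle c^*,y-v\rangle\le\langle d^*,w\rangle\le0$. A nonzero linear functional has no minimum on an open set, so $c^*>0$ on $Q$ when $Q$ is open. □

**Theorem 3.2** (Strong duality) *Let $C\subseteq\operatorname{cl}Q$, and let $(x_0,y_0)$ be a $Q$-efficient solution of* (P). *Assume that*

(i) *$\operatorname{cl}\big((F,G)(S)+C\times D\big)$ is convex;*

(ii) *$Q$ is open or $F(A)+Q$ is closed;*

(iii) *$(e,k)\notin T_M(0,0)$ for some $e\in-Q$ and $k\in Z$, where $M:=(F,G)(S\setminus A)-(y_0,0)+Q\times D$;*

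(iv) *some $(\bar y,\bar z)\in(F,G)(S)$ satisfies $-\bar z\in N(D)$.*

*Then $Q$ is open, and* (D) *has a $Q$-efficient solution of the form $(c^*,d^*,y_0)$.*

*Proof* *Step 1: $Q$ is open.* Efficiency says that $y_0\notin F(A)+Q$. For any $q\in Q$, the points $y_0+q/n$ lie in $F(A)+Q$ and tend to $y_0$. So this set is not closed, and $Q$ is open by (ii).

*Step 2: separation.* Put

$$E:=(F,G)(S)-(y_0,0),\qquad P:=(\operatorname{cl}Q)\times D,\qquad K:=\operatorname{cl}(E+Q\times D)=\operatorname{cl}(E+P).$$

Since $P=(C\times D)+P$, we have $K=\operatorname{cl}\big(\operatorname{cl}(E+C\times D)+P\big)$, which is convex by (i).

Let $U$ be the open ball of radius $\varepsilon$ about $(e,k)$, and let

$$W:=\bigcup_{0<t<\varepsilon}tU.$$

This set is open, has the origin in its closure, and is convex because $sU+tU=(s+t)U$ for $s,t>0$. For small $\varepsilon$, it misses $M$, by (iii) and Definition 2.1(ii). For small $\varepsilon$, it also lies in $(-Q)\times Z$, by Step 1. It then misses $(F,G)(A)-(y_0,0)+Q\times D$, by efficiency and $Q+Q\subseteq Q$.

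Thus $W$ misses $E+Q\times D$ and, being open, misses $K$. Proposition 2.2 gives $\ell=(c^*,d^*)\ne0$ with

$$\inf_K\ell\ge\sup_W\ell\ge0.$$

*Step 3: the dual solution.* Take $z_0\in G(x_0)\cap-D$. Then $0=(0,z_0)+(0,-z_0)\in E+P$, and hence

$$P\cup E\subseteq E+P\subseteq K.$$

Nonnegativity of $\ell$ on $P$ means that $c^*\in Q^*$ and $d^*\in D^*$. Nonnegativity on $E$ is (3.1) with $y=y_0$. If $c^*=0$, then $d^*\neq0$ and $\langle d^*,-\bar z\rangle\le0\le\langle d^*,d\rangle$ for all $d\in D$, contrary to (iv). Therefore $(c^*,d^*,y_0)\in H$. This triple is $Q$-efficient by Theorem 3.1 with $v=y_0$. □

*Remark 3.3* (i) Apart from the two tacit assumptions described in Sect. 1, the hypotheses of [9, Theorem 3.2] imply ours. In particular, our condition (i) is, after a translation, the close $(C\times D)$-convexlikeness of $(F-y_0,G)$ on $S$. We do not need $C$ and $D$ to be pointed or to have nonempty quasi-relative interior, nor do we need $k\in-\operatorname{qri}D$. We also dispense with the further hypothesis imposed in [9] for nonopen $Q$:

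$$\text{(v)}\qquad c^*\in Q^\#\quad\text{for every }(c^*,d^*,y)\in H.$$

(ii) One could instead repair the statement in [9] by writing $Q$ for $C$ in the convexity hypothesis. That version is the case $C=\operatorname{cl}Q$ of Theorem 3.2.

(iii) The division of the image into feasible and infeasible parts, and the use of $N(D)$ to exclude $c^*=0$, are taken from [9]. Describing a nontangent direction by a truncated open cone goes back to Dubovitskii and Milyutin [11]. Here that truncated cone takes the place of $-(\operatorname{int}C\times\operatorname{int}D)$ in the classical argument [1,2].

(iv) The proof in [9] needs to know that the contingent cone of the image is closed and convex and contains the image. It obtains the signs of the multipliers through a limiting argument and complementary slackness. None of these steps occurs above.

*Remark 3.4* The same argument gives a nonvacuous result for nonopen $Q$. Replace (ii) by the assumption that the vector $e$ in (iii) satisfies $e\notin T_{F(A)+Q}(y_0)$, and skip Step 1. For small $\varepsilon$, the set $W$ misses $(F(A)+Q-y_0)\times Z$ by Definition 2.1(ii). So Steps 2 and 3 still give $(c^*,d^*,y_0)\in H$. Under (v), this triple is $Q$-efficient by the first assertion of Theorem 3.1, because primal efficiency forces $0\notin Q$.

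The next two examples show that the tacit assumptions are needed.

*Example 3.5* Let $Q$ be open and suppose that there is $c\in C\setminus\operatorname{cl}Q$. By separation, choose $\varphi\in Q^*$ with $\langle\varphi,c\rangle<0$. Take

$$X=Z=\mathbb R,\quad D=\mathbb R_+,\quad S=\{0,1\},\quad G(0)=\{-1\},\quad G(1)=(0,\infty),\quad (x_0,y_0)=(0,0),\tag{3.2}$$

and let $F(0)=\ker\varphi$ and $F(1)=\{0,c\}$. Then $A=\{0\}$, and $(x_0,y_0)$ is $Q$-efficient since $\varphi>0$ on $Q$. The set

$$(F,G)(S)+C\times D=(\ker\varphi+C)\times[-1,\infty)$$

is convex. Condition (iii) holds with $k=-1$ because $M\subseteq Y\times(0,\infty)$, and (iv) holds with $\bar z=-1$.

Suppose that $(c^*,d^*,0)\in H$. Testing (3.1) at $(0,-1)$ gives $d^*=0$, so $c^*\ge0$ on $F(S)$. Hence $c^*=\lambda\varphi$, and $\lambda>0$ because $c^*\in Q^*\setminus\{0\}$. This contradicts $\langle c^*,c\rangle\ge0$. So the theorem fails for every pair $(C,Q)$ with $Q$ open and $C\not\subseteq\operatorname{cl}Q$.

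*Example 3.6* Let $X=Y=Z=S=\mathbb R$, $C=D=\mathbb R_+$, $Q=(0,\infty)$ and $G(x)=\{x\}$. Put $F(x)=\{-\sqrt x\}$ for $x\ge0$ and $F(x)=\emptyset$ for $x<0$. The pair $(0,0)$ is $Q$-efficient, and (i)–(iii) hold with $k=-1$. Also $G(-1)$ meets $-N(D)$, but $F(-1)$ is empty. A triple $(c^*,d^*,0)\in H$ would satisfy $c^*>0$ and $c^*\sqrt x\le d^*x$ for all $x\geq0$, which is impossible.

One might try to avoid Step 1 by adjoining $0$ to $Q$ in condition (ii). The duality assertion then becomes false.

*Example 3.7* Keep the data (3.2). Let $Y=l^2\times\mathbb R$, $C=\{0\}\times\mathbb R_+$ and $Q=C\setminus\{0\}$, which is the quasi-relative interior of $C$. The function

$$f(u):=\sum_{n\ge1}|u_n+2^{-n}|-1\in\mathbb R\cup\{+\infty\}$$

is convex and lower semicontinuous on $l^2$, with $f(0)=0$. Put $F(0)=F(1)=\operatorname{epi}f$. Then $(x_0,y_0)$ is $Q$-efficient, and $F(A)+(Q\cup\{0\})=\operatorname{epi}f$ is closed. The set in (i) is $\operatorname{epi}f\times[-1,\infty)$, which is convex, and (iii), (iv) hold as in Example 3.5.

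Let $e_n$ be the unit vectors of $l^2$. If $((a,\lambda),d^*,y)\in H$, then $\lambda\geq0$ and $(a,\lambda)$ is bounded below on $\operatorname{epi}f$. Since $f$ is finite on each line $\mathbb Re_n$, the equality $\lambda=0$ would force $a=0$. Thus $\lambda>0$, and (v) holds too.

If $y=0$, then $d^*=0$ as before. Testing (3.1) with $v=(te_n,t)\in\operatorname{epi}f$ for $|t|\le2^{-n}$ gives $a_n=-\lambda$ for all $n$, contrary to $a\in l^2$. So $H$ contains no triple with last component $y_0$. This also shows that [9, Theorem 3.6(i)], which assumes closedness of $F(A)+C$, does not hold as stated.

## 4 Applications to Optimality Conditions

The following consequence corresponds to [9, Theorems 4.1 and 4.2(i)]. It also shows that condition (iii) is necessary for the existence of multipliers.

**Corollary 4.1** *Let $Q$ be open and $C\subseteq\operatorname{cl}Q$, and assume* (i) *and* (iv) *of Theorem* 3.2. *For a feasible pair $(x_0,y_0)$ and $z_0\in G(x_0)\cap-D$, the following are equivalent:*

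(a) *$(x_0,y_0)$ is $Q$-efficient and condition* (iii) *holds;*

(b) *there are $c^*\in Q^*\setminus\{0\}$ and $d^*\in D^*$ with $\langle d^*,z_0\rangle=0$ and*

$$\langle c^*,y-y_0\rangle+\langle d^*,z-z_0\rangle\ge0\qquad\text{for all }(y,z)\in(F,G)(S).$$

*Proof* Under (a), Theorem 3.2 gives $(c^*,d^*,y_0)\in H$. Testing (3.1) at $(y_0,z_0)$ yields $\langle d^*,z_0\rangle\ge0$, and equality holds since $z_0\in-D$. Now (3.1) gives (b).

Under (b), we have $(c^*,d^*,y_0)\in H$, so $(x_0,y_0)$ is $Q$-efficient by Theorem 3.1 with $y=y_0$. The functional $(c^*,d^*)$ is nonnegative on $M$, hence on $T_M(0,0)$, and it is negative on $-(Q\times D)$. So (iii) holds for every $(e,k)\in-(Q\times D)$. □

## 5 Conclusions

Once its two tacit assumptions are stated, the strong duality theorem of [9] follows from the definitions and one separation of an open convex set. Its closedness hypothesis never holds at a $Q$-efficient solution, so the theorem concerns open cones $Q$ only, although the constraint cone $D$ may have empty interior. For nonopen $Q$, the same proof applies under the assumptions of Remark 3.4.

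## References

1. Corley, H.W.: Existence and Lagrangian duality for maximizations of set-valued functions. J. Optim. Theory Appl. **54**, 489–501 (1987)
2. Schrage, C.: Remarks on Lagrange multiplier rules in set valued optimization. arXiv:1612.00255 (2016)
3. Borwein, J.M., Lewis, A.S.: Partially finite convex programming, Part I: quasi relative interiors and duality theory. Math. Program. **57**, 15–48 (1992)
4. Daniele, P., Giuffrè, S., Idone, G., Maugeri, A.: Infinite dimensional duality and applications. Math. Ann. **339**, 221–239 (2007)
5. Boţ, R.I., Csetnek, E.R.: Regularity conditions via generalized interiority notions in convex optimization: new achievements and their relation to some classical statements. Optimization **61**, 35–65 (2012). Numbering as in arXiv:0906.0453
6. Boţ, R.I., Csetnek, E.R., Wanka, G.: Regularity conditions via quasi-relative interior in convex programming. SIAM J. Optim. **19**, 217–233 (2008)
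7. Boţ, R.I., Csetnek, E.R., Moldovan, A.: Revisiting some duality theorems via the quasirelative interior in convex optimization. J. Optim. Theory Appl. **139**, 67–84 (2008)
8. Ha, T.X.D.: Optimality conditions for several types of efficient solutions of set-valued optimization problems. In: Pardalos, P., Rassias, Th.M., Khan, A.A. (eds.) Nonlinear Analysis and Variational Problems, pp. 305–324. Springer, New York (2010)
9. Anh, N.L.H.: Duality and its applications to optimality conditions with nonsolid cones. Bull. Malays. Math. Sci. Soc. **41**, 1061–1076 (2018)
10. Rudin, W.: Functional Analysis, 2nd edn. McGraw-Hill, New York (1991)
11. Dubovitskii, A.Ya., Milyutin, A.A.: Extremum problems in the presence of restrictions. USSR Comput. Math. Math. Phys. **5**(3), 1–80 (1965)
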